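# Weighted Context-Free Grammars Can Be Normalized Without a Normal Form

Claude

*Autonomous unpublished manuscript*

Smith and Johnson (2007) proved that if a weighted context-free grammar gives every string a finite total score, then its conditional distributions of trees given strings are also those of a grammar with a finite partition function, and hence of a probabilistic grammar. Their proof passes through a weighted Chomsky normal form, a dominating one-nonterminal grammar, and an estimate of the Catalan numbers. This note gives a proof that needs none of the three. It works in the original grammar and uses only the distributive law and one induction. Empty rules, unary cycles, and infinite ambiguity are allowed and need no separate treatment.

## Introduction

A statistical parser ranks the trees of a sentence by multiplying rule weights. In a probabilistic context-free grammar (PCFG) these weights are probabilities. In a weighted context-free grammar (WCFG) they are arbitrary positive numbers, and the total score of all trees may be infinite.

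The extra freedom yields no new distributions. Chi (1999) and Abney, McAllester, and Pereira (1999) showed this when the total score is finite. Smith and Johnson (2007) showed it for conditional distributions, assuming only that each string has a finite score. Their idea, which we keep, is to discount every terminal by a factor $\delta>0$. Discounting plainly preserves the conditional distributions. The difficulty is to show that some $\delta$ makes the total finite.

Smith and Johnson do this by counting binary trees, so they must first eliminate empty and unary rules while preserving string scores. For that step they cite Goodman (1998). We instead write down an upper bound for the discounted total, built from the trees with short yields. Checking the bound comes down to the fact that $\delta^2q\le\delta p$ for small $\delta$ when $p>0$. The theorem is theirs, and the contribution here is this bound and its verification.

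## 1. Weighted CFGs

Let $G=\langle N,S,\Sigma,R\rangle$ be a CFG, with finitely many nonterminals, terminals, and rules. The right side of a rule $X\to\alpha$ may be any string in $(N\cup\Sigma)^*$, including $\epsilon$. A WCFG $G_\Theta$ gives each rule a real weight $\theta_{X\to\alpha}>0$.

For a symbol $Y$, let $\Omega^Y$ be the set of finite derivation trees with root $Y$, and put $\Omega(G)=\Omega^S$. The *score* $s_\Theta(\tau)$ of a tree is the product of the weights of its rule occurrences. Its *length* $|\tau|$ is the number of terminals in its yield.

A terminal is the root of exactly one tree, which has score 1, length 1, and height 0. A tree $\tau$ rooted in a nonterminal $X$ consists of a rule $X\to\alpha$ and *children* $\tau_i\in\Omega^{\alpha_i}$ for $1\le i\le|\alpha|$. Its height is one more than the greatest height of a child, or 1 if there are no children.

For a vector $v$ indexed by $N\cup\Sigma$ and a nonterminal $X$, write

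$$F_X(v)=\sum_{(X\to\alpha)\in R}\theta_{X\to\alpha}\prod_{i=1}^{|\alpha|}v_{\alpha_i}.$$

Let $g$ be a nonnegative function on trees such that $v_Y=\sum_{\tau\in\Omega^Y}s_\Theta(\tau)g(\tau)$ is finite for every symbol $Y$. Multiplying out gives one term for each choice of a rule and of children, that is, one term for each tree:

$$F_X(v)=\sum_{\tau\in\Omega^X}s_\Theta(\tau)\prod_i g(\tau_i). \tag{1}$$

Empty products equal 1. All terms are nonnegative, so the order of summation is immaterial.

The *partition function* is $Z(\Theta)=\sum_{\tau\in\Omega(G)}s_\Theta(\tau)$. A WCFG is a PCFG if $F_X(1,\dots,1)=1$ for all $X\in N$, and a PCFG is *tight* if $Z(\Theta)=1$. A rule or nonterminal is *useless* if it occurs in no tree of $\Omega(G)$. A grammar without useless rules or nonterminals is *reduced*.

### 1.1 Chi's Normalization

We recall the construction of Chi (1999) and Abney, McAllester, and Pereira (1999), which is needed only for the corollaries. Suppose that $Z^Y=\sum_{\tau\in\Omega^Y}s_\Theta(\tau)$ is positive and finite for every symbol $Y$, and set

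$$\hat\theta_{X\to\alpha}=\frac{\theta_{X\to\alpha}\prod_i Z^{\alpha_i}}{Z^X}. \tag{2}$$

By Equation 1 with $g=1$, the new weights for each $X$ sum to one. In the score of a tree, the factor $Z^Y$ of each nonterminal node below the root cancels, and $Z^a=1$ for each terminal $a$. Hence $s_{\hat\Theta}(\tau)=s_\Theta(\tau)/Z(\Theta)$ on $\Omega(G)$, and $G_{\hat\Theta}$ is a tight PCFG.

## 2. Conditional Distributions

Let $Z_x(\Theta)$ be the total score of the trees in $\Omega(G)$ with yield $x$, and let $Z_n(\Theta)$ be the total score of those with length $n$. As $\Sigma$ is finite, all the $Z_x(\Theta)$ are finite exactly when all the $Z_n(\Theta)$ are. In that case each $x\in L(G)$ has a distribution over its parses,

$$\mathrm P_\Theta(\tau\mid x)=\frac{s_\Theta(\tau)}{Z_x(\Theta)}.$$

Following Smith and Johnson, we fix $G$ and write $\mathcal C_{Z_n<\infty}$ for the set of all conditional families obtained in this way. Its subsets $\mathcal C_{Z<\infty}$ and $\mathcal C_{\mathrm{PCFG}}$ come from weights with $Z(\Theta)<\infty$ and from PCFGs, respectively.

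The next grammar shows what a proof has to handle.

**Example 1**

$$\theta_{S\to S\,S}=1,\qquad \theta_{S\to a\,B}=1,\qquad \theta_{B\to B\,B}=\tfrac12,\qquad \theta_{B\to\epsilon}=\tfrac12$$

The total score of the trees rooted in $B$ is the least nonnegative solution of $z=(z^2+1)/2$, namely 1. So $Z_n(\Theta)$ is the number of binary bracketings of $a^n$. It is finite for each $n$, although every $a^n$ with $n\ge1$ has infinitely many parses and $Z(\Theta)=\infty$. Discounting terminals does nothing to the rules for $B$, and $(z^2+1)/2\le z$ holds only at $z=1$. An upper bound checked rule by rule must therefore be exact on $B$.

**Theorem 1** (Smith and Johnson 2007)
For every CFG $G$, $\mathcal C_{Z_n<\infty}=\mathcal C_{Z<\infty}$.

**Proof 1**
The inclusion $\supseteq$ holds because $Z_n(\Theta)\le Z(\Theta)$. For the other, suppose that every $Z_n(\Theta)$ is finite, and write $s$ for $s_\Theta$. Given $\delta\in(0,1]$, define $\Theta'$ by multiplying each rule weight by $\delta$ once for each occurrence of a terminal on its right side. Every parse of $x$ has its score multiplied by $\delta^{|x|}$, so the conditional distributions are unchanged. We must choose $\delta$ so that

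$$Z(\Theta')=\sum_{\tau\in\Omega^S}s(\tau)\,\delta^{|\tau|}<\infty.$$

This sum is zero if $\Omega^S$ is empty, and it never involves useless rules or nonterminals. We may therefore assume that $G$ is reduced.

For each $X\in N$, trees in $\Omega^X$ of bounded length then have finite total score. To see this, fix a node labeled $X$ in some tree of $\Omega^S$. Substitution at that node maps $\Omega^X$ injectively into $\Omega^S$, multiplying scores by a positive constant and adding a constant to lengths.

*The bound.* Call a tree a *fork* if at least two of its children have positive length. Choose $m\ge1$ so that each nonterminal that is the root of a fork is the root of a fork of length at most $m$. For every symbol $Y$, define the finite number

$$u_Y=\sum_{\tau\in\Omega^Y}s(\tau)\,w(|\tau|),\qquad\text{where}\quad w(n)=\begin{cases}1&\text{if }n=0,\\ \delta&\text{if }1\le n\le m,\\ 0&\text{if }n>m.\end{cases} \tag{3}$$

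In particular, $u_a=\delta$ for each terminal $a$. For $X\in N$, Equation 1 gives

$$F_X(u)=\sum_{\tau\in\Omega^X}s(\tau)\prod_i w(|\tau_i|). \tag{4}$$

We compare this sum with $u_X$.

- If $\tau$ is not a fork, then at most one $|\tau_i|$ is nonzero, so $\prod_i w(|\tau_i|)=w(|\tau|)$. Such a tree contributes equally to $u_X$ and to $F_X(u)$.
- The forks contribute $\delta p_X$ to $u_X$, where $p_X$ is the total score of the forks in $\Omega^X$ of length at most $m$. They contribute at most $\delta^2q_X$ to $F_X(u)$, where $q_X$ is the total score of those whose children all have length at most $m$.

Both $p_X$ and $q_X$ are sums over trees of bounded length, so they are finite, and neither depends on $\delta$. By the choice of $m$, either $p_X>0$ or $q_X=0$. As $N$ is finite, we can fix $\delta$ so small that $\delta^2q_X\le\delta p_X$ for all $X$. Then

$$F_X(u)\le u_X\qquad\text{for all }X\in N. \tag{5}$$

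*The induction.* Let $v^h_Y$ be the sum of $s(\tau)\delta^{|\tau|}$ over the trees in $\Omega^Y$ of height at most $h$. We show that $v^h\le u$ for all $h$. For a terminal, $v^h_a=\delta=u_a$. For a nonterminal, $v^0_X=0$, and if $v^h\le u$, then Equation 1, the monotonicity of $F_X$, and Inequality 5 give

$$v^{h+1}_X=F_X(v^h)\le F_X(u)\le u_X.$$

Letting $h\to\infty$, we obtain $Z(\Theta')\le u_S<\infty$. ■

**Corollary 1**
For every reduced CFG $G$, $\mathcal C_{Z_n<\infty}=\mathcal C_{\mathrm{PCFG}}$, and every family in this set is defined by a tight PCFG.

**Proof 2**
For a PCFG, the induction above applies with $\delta=1$ and $u=(1,\dots,1)$. It gives $Z(\Theta)\le1$, which proves $\supseteq$. Conversely, suppose that every $Z_n(\Theta)$ is finite, and take $\Theta'$ from Proof 1. For each $X\in N$, the total $\Theta'$-score of $\Omega^X$ is at most $u_X$, and it is positive because $G$ is reduced. Equation 2, applied to $\Theta'$, gives a tight PCFG with the same conditional distributions. ■

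For an arbitrary grammar with a nonempty language, Corollary 1 applies once the useless rules and nonterminals are deleted. Smith and Johnson leave this deletion implicit, but it cannot always be avoided. Give weight $\frac12$ to each of $S\to S\,S$, $S\to\epsilon$, $S\to C$, and $C\to C$. Then $Z(\Theta)=1$, and the second smallest parse of $\epsilon$ has $\frac14$ the score of the smallest. In a PCFG this ratio is $\theta_{S\to S\,S}\,\theta_{S\to\epsilon}$, which is less than $\frac14$ whenever $\theta_{S\to C}>0$. Theorem 1 itself needs no such proviso.

## 3. HMMs and Chain-Structured Models

In Smith and Johnson's terminology, a Mealy Markov random field is a weighted right-linear grammar, and a Mealy hidden Markov model (HMM) is a probabilistic one. Write $\mathcal C_{\mathrm{HMM}}$ for the conditional families of the latter.

**Corollary 2**
For every reduced right-linear grammar $G$, $\mathcal C_{\mathrm{HMM}}=\mathcal C_{Z<\infty}=\mathcal C_{Z_n<\infty}$.

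**Proof 3**
For such a grammar $\mathcal C_{\mathrm{HMM}}=\mathcal C_{\mathrm{PCFG}}$ by definition, so Theorem 1 and Corollary 1 apply. ■

Transitions that emit nothing are permitted here too.

## 4. Practical Implications

The proof supplies an explicit discount,

$$\delta=\min_{X:\,q_X>0}\frac{p_X}{q_X},$$

with $\delta=1$ if there are no forks. This value is at most 1 because $p_X\le q_X$. The vector $u$ is a certificate of convergence, and Inequality 5 can be checked in one pass over the rules.

In Example 1, $B$ is the root of no fork, and we may take $m=2$. Then $u_B=1$, $u_S=2\delta$, $p_S=1$, and $q_S=4$, so $\delta=\frac14$. No larger discount works, since a finite partition function must solve $z=z^2+\delta$. Equation 2 then gives all four rules probability $\frac12$.

In general we claim neither optimality nor efficiency. The cutoff $m$ depends only on $G$, but it can be exponential in $|N|$.

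## 5. Related Work

The only earlier proof of Theorem 1 in full generality that we know is Smith and Johnson's. The exposition of Cotterell et al. (2023, Theorem 4.2.2) assumes a finite partition function. Agarwal and Thakkar (2026) treat infinite total mass for finite automata, discounting by means of the spectral radius.

Smith and Johnson convert the grammar to Chomsky normal form, merge its nonterminals, and bound the numbers of strings and of bracketings of each length. Much of the work lies in the cited conversion (Goodman 1998). Removing empty rules brings in the solution of a nonlinear system, and removing unary rules brings in that of a linear one. Etessami, Stewart, and Yannakakis (2012) analyze both steps for probabilistic grammars. For general weights, one must also check that the new weights are finite. In Example 1, removing the empty rule creates a rule $B\to B$ of weight 1, whose iteration diverges, and one has to notice that $B$ can now be discarded. Proof 1 replaces these eliminations by the observation that a non-fork contributes equally to Equations 3 and 4. It replaces the merging and counting by the comparison of $\delta^2$ with $\delta$.

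The principle that $F(u)\le u$ bounds the least fixed point of a monotone map $F$ is classical (Tarski 1955), and our closing induction is its usual proof for polynomial systems. The closest precedents for our choice of $u$ are in probabilistic verification. Esparza, Gaiser, and Kiefer (2010) find such a vector by taking a small step from a known fixed point toward a numerical lower bound. Winkler and Katoen (2023) take a small step along a Perron–Frobenius eigenvector, under a nonsingularity assumption. They also use the equation $z=(z^2+1)/2$ of Example 1 to show that there may be no room to move. Our $u$ is likewise a small step from a fixed point, namely the vector of total scores of trees with empty yield. Its direction is the vector of total scores of trees of lengths 1 through $m$, and this choice makes spectral arguments unnecessary. We have not seen it used elsewhere.

In enumerative combinatorics, convergence of such systems is commonly derived from the implicit function theorem, under a well-foundedness condition that allows only finitely many structures of each size (see Pivoteau, Salvy, and Soria 2012). Example 1 violates that condition, and its equation for $B$ has a double root, so that route does not apply without first transforming the grammar.

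## 6. Conclusion

The equivalence of weighted and probabilistic context-free grammars as conditional models can be proved without a normal form and without counting trees. Weight the trees with empty yield by 1, the trees with short nonempty yield by a small $\delta$, and all others by 0. The resulting totals bound the partition functions of the discounted grammar.
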